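# A Short Proof that Convexity of Figures Is Testable with $O(\epsilon^{-4/3})$ Uniform Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a black-and-white figure cannot be made convex without recoloring an $\epsilon$ fraction of its area. How many random points must be drawn before a white one lands in the convex hull of the black ones? Berman, Murzabulatov and Raskhodnikova proved that the answer is $\Theta(\epsilon^{-4/3})$ in the worst case. Their main theorem, the upper bound, rests on an intricate decomposition of the figure.

We give a short, self-contained proof of that theorem, with the same sample complexity, running time and 1-sided error, that does not decompose the figure at all. A union bound shows that a larger, imaginary sample contains many disjoint witnesses of nonconvexity, and one of them survives random thinning. The argument also works for $n\times n$ images, with no restriction relating $n$ and $\epsilon$.

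## 1 Introduction

Convexity is a basic example of a property that can be tested with fewer random samples than are needed to learn it. This paper gives an elementary explanation of that fact.

We use the model of Berman, Murzabulatov and Raskhodnikova [3]. A *figure* is a pair $(U,C)$, where $U\subseteq\mathbb R^2$ is a compact convex set of positive area and $C\subseteq U$ is measurable. Points of $C$ are *black*, and the other points of $U$ are *white*. The figure is *convex* if $C$ is. It is *$\epsilon$-far from convex* if, for every convex $K\subseteq U$, the symmetric difference $K\triangle C$ occupies at least an $\epsilon$ fraction of $U$. A *sample* is a uniformly random point of $U$ together with its color. Samples are always independent.

**Definition 1.1.** Let $\epsilon\in(0,1/2)$. A *uniform 1-sided error $\epsilon$-tester for convexity* sees the figure only through samples. It always accepts a convex figure, and it rejects an $\epsilon$-far figure with probability at least $2/3$.

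Learning a convex figure takes $\Theta(\epsilon^{-3/2})$ samples [9]. The main theorem of [3] is that $O(\epsilon^{-4/3})$ samples and time suffice for testing. We reprove it in Sections 2 and 3. The later sections are supplements and are not used in that proof. Section 4 gives the matching lower bound, and Section 5 treats discrete images.

**Our techniques.** Let $r$ be of order $\epsilon^{-1/2}$ and imagine drawing $r^3$ samples, about as many as a learner needs.

1. In expectation, these samples span only $e^{O(r)}$ convex polygons. Each polygon is expected to misclassify at least about $\epsilon r^3$ samples, which is a large multiple of $r$. By a union bound, each one misclassifies more than $3r$.
2. Once one black point is fixed, three more samples suffice to witness any violation of convexity. By Step 1, we can greedily extract $r$ disjoint witnesses.
3. If each sample is kept with probability about $r^{-1/3}$, some witness is likely to survive. About $r^{8/3}=\Theta(\epsilon^{-4/3})$ samples are kept.

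The only earlier proof that we know is the one in [3]. It uses Poissonization, a central point obtained from the Ham Sandwich Theorem, a recoloring phase, a recursive construction of sweeping lines, and a covering by two types of patterns. None of these is needed here. We do take from [3] the tester and its linear-time implementation, the enclosing rectangle, and the idea of a three-point witness completed by a fixed fourth point. For us, any black sample can serve as the fourth point.

**Related Work in Property Testing.** Czumaj, Sohler and Ziegler [5] test whether a finite point set is in convex position by extracting disjoint witnesses and showing that a random subset contains one; see Dumitrescu [6] for a revised analysis. That argument also gets one point of each witness almost for free, and Steps 2 and 3 follow its outline. Fei [7] gives a general birthday-type lemma of this kind. The union bound in Step 1 is in the style of sample compression [8], which has also been used to analyze 1-sided testers [4]. Our contribution is to combine these tools on an intermediate sample of the size needed for learning.

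**Related Work in Computational Geometry.** Valtr [10] computed the exact probability that $k$ random points of a parallelogram are in convex position, and Bárány [2] estimated this probability for all convex bodies in every dimension. We need only a rough planar bound. We prove it with a device from Valtr's work: a convex polygon can be reassembled by sorting its edge vectors by direction.

## 2 Preliminaries on Convex Position

We write $[k]=\{1,\dots,k\}$ and denote convex hulls by $\mathrm{Hull}(\cdot)$. Points are *in convex position* if none of them lies in the hull of the others.

We first normalize $U$. Rotate it so that a diameter, of length $a$, is horizontal, and let $b$ be the height of $U$. Then $U$ lies in an $a\times b$ rectangle. The diameter forms one triangle with a highest point of $U$ and another with a lowest point. These triangles lie in $U$ and have total area $ab/2$. Affine bijections preserve convexity and ratios of areas, so we may assume that $U\subseteq[0,1]^2$ has area at least $1/2$. Thus *a sample lies in the unit square and has probability density at most 2.*

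**Lemma 2.1.** *For every $k\ge0$, the probability $q_k$ that $k$ samples are in convex position is at most $64^k/(k!)^2$.*

*Proof.* The bound is trivial for $k\le2$, so let $k\geq3$ and $m=k-1$. To points $x_1,\dots,x_k$ associate the sequence $(e_1,\dots,e_m)$, where $e_i=x_{i+1}-x_i$. Let $E\subseteq(\mathbb R^2)^m$ be the set of sequences that arise when $x_1,\dots,x_k$ are the vertices of a convex $k$-gon in $[0,1]^2$, listed counterclockwise.

If the samples $x_1,\dots,x_k$ are in convex position, exactly one of their $m!$ orderings that start with $x_1$ is counterclockwise. Also, given $x_1,\dots,x_i$, the vector $e_i$ has density at most 2. Hence
$$q_k\le m!\cdot 2^m\,\mathrm{vol}(E).$$

The $m!$ copies of $E$ obtained by permuting the vectors are disjoint. Indeed, the unordered vectors determine the closing edge $-\sum_i e_i$. Their order is then forced, because the edges of a convex polygon have distinct directions that turn once counterclockwise.

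The boundary of a convex polygon goes right once and left once. So, in every copy of $E$, the horizontal components of the $m$ vectors have absolute values summing to at most 2. The same holds for the vertical components. The $\ell_1$-ball of radius 2 in $\mathbb R^m$ has volume $4^m/m!$, and therefore $m!\,\mathrm{vol}(E)\le(4^m/m!)^2$. It follows that
$$q_k\le\frac{32^m}{(m!)^2}=\frac{k^2\,32^{k-1}}{(k!)^2}\le\frac{64^k}{(k!)^2}.\qquad\square$$

## 3 Uniform Tester for Convexity

As in [3], the universe $U$ is known to the tester. Drawing a sample and performing an arithmetic operation, including rounding, each take unit time.

**Theorem 3.1 (Main Theorem of [3]).** *For every $\epsilon\in(0,1/2)$, convexity has a uniform 1-sided error $\epsilon$-tester that uses $O(\epsilon^{-4/3})$ samples and $O(\epsilon^{-4/3})$ time in the worst case.*

*Proof.* A collection of samples has a *violation* if one of its white samples lies in the hull of its black samples. Set
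$$r=\lceil6/\sqrt\epsilon\,\rceil,\qquad s=\lceil3r^{8/3}\rceil=O(\epsilon^{-4/3}).$$
Note that $r\ge9$ and $\epsilon r^2\ge36$. The tester looks for a violation. Its second step serves only to bound the running time.

> **Algorithm 1: Uniform $\epsilon$-tester for convexity.**
>
> 1. Draw $t=2s$ samples.
> 2. Divide the unit square into $t$ equal vertical strips, and let $n_i$ be the number of samples in strip $i$. If $\sum_i n_i^2>30t$, **accept**.
> 3. If the samples have a violation, **reject**. Otherwise, **accept**.

**Sample and Time Complexity.** If Step 3 is reached, insertion sort within each strip orders the samples from left to right in time $O(t+\sum_i n_i^2)=O(t)$. Andrew's algorithm [1] finds the upper and lower hulls of the sorted black samples in linear time. One left-to-right pass then compares each white sample with these two chains. The total time is $O(t)=O(\epsilon^{-4/3})$.

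**Correctness.** A convex figure produces no violation, so it is always accepted. For the rest of Section 3, fix a figure that is $\epsilon$-far from convex.

**Definition 3.1 (A witness).** Let $u$ be a black point. A *$u$-witness* consists of black samples $b_1,b_2$, possibly the same, and a white sample $w\in\mathrm{Hull}(u,b_1,b_2)$.

A black sample $u$ and a $u$-witness together give a violation. So the algorithm accepts only if one of the following three events occurs.

- *It stops in Step 2.* Two different samples share a strip with probability at most $2/t$, so $\mathbb E[\sum_i n_i^2]\le t+t^2\cdot2/t=3t$. By Markov's inequality, this event has probability at most $0.1$.
- *The first $s$ samples are all white.* The empty set is convex, so a sample is black with probability at least $\epsilon$. This event has probability at most $e^{-\epsilon s}<0.01$.
- *The first $s$ samples include a black one, but for the earliest such sample $u$, the last $s$ samples contain no $u$-witness.* The last $s$ samples are independent of $u$. By Proposition 3.3 below, this event has probability at most $0.12$.

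These probabilities sum to less than $1/3$. $\square$

It remains to show that $s$ samples are likely to contain a $u$-witness. We do this in two phases, *oversampling* and *thinning*. Both take place only in the analysis.

### 3.1 The Oversampling Phase

**Proposition 3.2.** *Draw $N=r^3$ samples. With probability at least $0.99$, every way of deleting at most $3r$ of them leaves a violation.*

*Proof.* Call the samples $x_1,\dots,x_N$. For $I\subseteq[N]$, let $K_I=\mathrm{Hull}(x_i:i\in I)$, and let $\mathrm{err}(I)$ be the number of $j\notin I$ with $x_j\in K_I\triangle C$. Call $I$ *bad* if the samples indexed by $I$ are in convex position and $\mathrm{err}(I)\le3r$.

Suppose that deleting at most $3r$ samples leaves no violation. Then the hull of the remaining black samples classifies every remaining sample correctly. Its vertices therefore give a bad set $I$, possibly empty. So it suffices to bound the probability that a bad set exists.

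Fix $I$ of size $k$ and condition on the samples indexed by $I$. Since $K_I$ is convex, each of the other $N-k$ samples independently lands in $K_I\triangle C$ with probability at least $\epsilon$. By Markov's inequality, the conditional probability that $\mathrm{err}(I)\le3r$ is at most
$$2^{3r}\,\mathbb E\big[2^{-\mathrm{err}(I)}\big]\le8^r(1-\epsilon/2)^{N-k}\le8^re^{-18r}(4/3)^k.$$
The last step uses $\epsilon N\ge36r$ and $\epsilon<1/2$.

There are at most $r^{3k}/k!$ sets of size $k$. By Lemma 2.1 and the inequality $64\cdot\frac43\le5^3$, the probability that a bad set exists is at most
$$8^re^{-18r}\sum_{k\ge0}\frac{r^{3k}}{k!}\cdot\frac{64^k}{(k!)^2}\Big(\frac43\Big)^k\;\le\;8^re^{-18r}\sum_{k\ge0}\Big(\frac{(5r)^k}{k!}\Big)^3\;\le\;8^re^{-18r}\big(e^{5r}\big)^3.\tag{1}$$
The right-hand side equals $(8/e^3)^r<2^{-r}<0.01$. $\square$

### 3.2 The Thinning Phase

**Proposition 3.3.** *For every fixed black point $u$, the probability that $s$ samples contain no $u$-witness is at most $0.12$.*

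*Proof.* First, every collection with a violation contains a $u$-witness. Let $w$ be a white sample in the hull $K$ of the black samples. Walk from $w$ directly away from $u$, and let $z$ be the last point of $K$ on this ray. Being on the boundary of $K$, the point $z$ lies on a segment between black samples $b_1,b_2$, possibly the same. Since $w$ lies on the segment $uz$, we get $w\in\mathrm{Hull}(u,b_1,b_2)$.

Now draw $N=r^3$ samples. Repeatedly find a $u$-witness and delete its at most three samples. By Proposition 3.2, with probability at least $0.99$ this produces $r$ disjoint $u$-witnesses.

Next, keep each of the original $N$ samples independently with probability $p=(3/r)^{1/3}$. Disjoint witnesses survive independently, each with probability at least $p^3=3/r$. Hence the kept samples contain no $u$-witness with probability at most
$$0.01+(1-3/r)^r\le0.01+e^{-3}<0.06.$$

Finally, let $f(j)$ be the probability that $j$ samples contain no $u$-witness, and let $M$ be the number of kept samples. Given $M$, the kept samples are independent and uniform, so we have shown that $\mathbb E[f(M)]\le0.06$. Since $\mathbb E[M]=3^{1/3}r^{8/3}\le s/2$, Markov's inequality gives $\Pr[M\le s]\ge1/2$. As $f$ is nonincreasing, $f(s)/2\le\mathbb E[f(M)]\le0.06$. $\square$

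The proof of Theorem 3.1 is now complete.

## 4 Lower Bound for Uniform Testing of Convexity

We also give a brief proof of the matching lower bound of [3]. Like the construction there, ours places $\Theta(\epsilon^{-1/2})$ small notches along a convex curve. We use a parabola, so that all notches are affine copies of one fixed shape.

**Theorem 4.1 ([3]).** *A uniform 1-sided error $\epsilon$-tester for convexity on $U=[0,1]^2$ must use $\Omega(\epsilon^{-4/3})$ samples.*

*Proof.* Let $D=\{(x,y):x^2\le y\le x\}$. Let $T_1,T_2\subseteq D$ be the triangles with base from $(0,0)$ to $(1,1)$ and apexes $(\frac13,\frac19)$ and $(\frac23,\frac49)$, respectively. Put $F=T_1\cup T_2$.

The midpoint of the two apexes is interior to $D\setminus F$. Moving the apexes slightly inward, we obtain three disjoint disks of some radius $\rho>0$. Two lie in $F$ and have centers $b_1,b_2$. The third lies in $D\setminus F$ and has center $w=(b_1+b_2)/2$. For each vector $v$ with $|v|<\rho$, a convex set disagrees with $F$ on at least one of $b_1+v$, $b_2+v$ and $w+v$. Thus every convex set disagrees with $F$ on area at least $c=\pi\rho^2$ inside $D$.

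For small $\epsilon$, let $k=\lfloor\sqrt{c/\epsilon}\rfloor$. For $0\le i<k$, the affine map
$$\phi_i(x,y)=\Big(\frac{i+x}{k},\ \frac{i^2+2ix+y}{k^2}\Big)$$
preserves the parabola $y=x^2$ and multiplies areas by $k^{-3}$. The sets $\phi_i(D)$ are the caps cut from $D$ by $k$ consecutive chords. Let $P$ be the inscribed polygon that remains, and set $C=P\cup\bigcup_i\phi_i(F)$. Every convex set disagrees with $C$ on area at least $k\cdot ck^{-3}\ge\epsilon$.

Consider the $3^k$ sets $P\cup\bigcup_i\phi_i(Q_i)$ with $Q_i\in\{D,T_1,T_2\}$. Each is an intersection of $D$ with half-planes, and hence is convex. If no cap receives three samples, one of these sets agrees with all samples from $(U,C)$. Indeed, if cap $i$ has no white sample, take $Q_i=D$. Otherwise it has at most one black sample, and we take a triangle whose image contains that sample, if there is one.

A 1-sided tester must accept in this case. So a tester with $t$ samples rejects $(U,C)$ with probability at most $k\binom t3k^{-9}\le t^3/k^8$. This forces $t=\Omega(k^{8/3})=\Omega(\epsilon^{-4/3})$. $\square$

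## 5 Testing Convexity in the Pixel Model

An *image* is a black-and-white coloring of $[n]^2$. It is *convex* if no white pixel lies in the hull of the black pixels. Samples and distances now refer to the uniform distribution on $[n]^2$. The following theorem was proved in [3] under the assumption $\epsilon\ge85/n$.

**Theorem 5.1.** *For all $n$ and all $\epsilon\in(0,1/2)$, convexity of $n\times n$ images has a uniform 1-sided error $\epsilon$-tester that uses $O(\epsilon^{-4/3})$ samples and time.*

*Proof.* The pixels in a convex set form a convex image, and Section 3 does not assume general position. Repeated draws of a pixel are treated as different samples. So only Lemma 2.1 and the sorting step need to be checked.

In Lemma 2.1, we count integer sequences instead of measuring volume. A convex polygon has at most two vertices in each row, so we may assume $k\le2n$. The horizontal components of $e_1,\dots,e_m$ form an integer vector of $\ell_1$-norm at most $2n$. Unit cubes centered at these vectors fit in the $\ell_1$-ball of radius $2n+m/2\le3n$, so there are at most $(6n)^m/m!$ such vectors. The same holds for the vertical components. Each sequence has probability at most $n^{-2m}$. Therefore
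$$q_k\le m!\,|E|\,n^{-2m}\le\frac{36^m}{(m!)^2}\le\frac{64^k}{(k!)^2}.$$

If $n\le t$, skip Step 2 and sort the samples by column with counting sort. Otherwise, use $t$ strips of at most $\lceil n/t\rceil\le2n/t$ columns each, so that the analysis of Step 2 is unchanged. To compute the hull, use only the highest and lowest black sample of each column. $\square$

## 6 Conclusion

The analysis of the sample complexity uses two geometric facts: random points are rarely in convex position, and a boundary point of a polygon lies between two vertices. Both have analogues in every fixed dimension $d\geq2$, where [3] asks whether the learning bound $\Theta(\epsilon^{-(d+1)/2})$ can be beaten. For sample complexity it can, by the following substitutions.

Bárány [2] proved that $k$ uniform points of a convex body in $\mathbb R^d$ are in convex position with probability at most $(c_dk^{-2/(d-1)})^k$, where $c_d$ depends only on $d$. Use this in place of Lemma 2.1. Put $\alpha=\frac{d+1}{d-1}$ and $N=\lceil r^\alpha\rceil$, and allow $(d+1)r$ deletions. The bound (1) becomes
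$$2^{(d+1)r}e^{-\epsilon N/2}\sum_{k\ge0}\Big(\frac{(c'_dr)^k}{k!}\Big)^\alpha\le e^{O(r)-\epsilon N/2},$$
which is below $0.01$ when $r$ is a large enough multiple of $\epsilon^{-(d-1)/2}$.

By Carathéodory's theorem, a boundary point of a polytope in $\mathbb R^d$ lies in the hull of at most $d$ vertices. So witnesses have at most $d+1$ samples, and we thin with $p=(3/r)^{1/(d+1)}$. The resulting 1-sided tester uses
$$O(pN)=O\Big(\epsilon^{-\frac{d+1}2+\frac{d-1}{2(d+1)}}\Big)$$
samples. We do not know whether this is optimal for $d\ge3$.
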